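\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Turnpikes and Cycles for Recursive Preferences with Local Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study efficient allocations in a deterministic one-good economy with finitely many infinitely lived agents whose preferences are recursive and display local substitution. Aggregators are concave and finite at zero, and memory kernels are log-convex with exponential tails. We prove a global turnpike theorem. If the yield of a perpetuity is eventually at most the smallest rate at which satisfaction depreciates, the allocation becomes stationary, and under increasing marginal impatience it converges to the unique steady state. We verify this condition from primitives for growth and exchange economies with short memory. The condition cannot be relaxed by a factor larger than $2+2\sqrt2$. With heavy discounting, an economy with a constant endowment can have efficient cycles even under increasing marginal impatience.
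\end{abstract}

\section{Introduction}

A basic question of dynamic economics is whether an economy with unchanging tastes and technology settles down. Comparisons of steady states, and any theory of the long-run distribution of wealth, presuppose that it does.

With time-additive utility the long run is degenerate, since only the most patient agents keep consuming. This is one of the main reasons for using recursive utility under certainty. Lucas and Stokey \cite{LS} showed that when impatience increases with consumption, agents with different tastes can share a well-determined steady state. Epstein studied its local stability in continuous time \cite{E87b} and proved global turnpike theorems for many consumers \cite{E87}.

In these results utility depends on the rate of consumption. Hindy, Huang and Kreps \cite{HHK} showed that such preferences fail to treat consumption at nearby dates as close substitutes, and replaced the rate by a level of satisfaction that averages past consumption. For time-additive utilities of satisfaction, Bank and Riedel solved the consumer's problem \cite{BR00} and proved existence of equilibria \cite{BR01}. Li, Riedel and Yang \cite{LRY} introduced recursive utilities of satisfaction and characterized optimal consumption at given prices over a finite horizon. Li and Riedel \cite{LR} extended this to risk.

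It is not clear that the turnpike theory survives this combination. Dependence on past consumption can produce oscillations even with one consumer; see Ryder and Heal \cite{RH}, Shi and Epstein \cite{SE}, and Mitra and Nishimura \cite{MN}. Moreover, each level of satisfaction is an irreversible capital stock, and optimal growth with several stocks can be periodic (Benhabib and Nishimura \cite{BN}). For general memory kernels the state is infinite-dimensional. We know of no global stability result for heterogeneous agents with the preferences of \cite{LRY}.

In this paper, we consider a stationary one-good economy with any finite number of such agents. Their aggregators are concave and their memory kernels are log-convex (Assumption \ref{a1}). Both may differ across agents, and gulps and spells without consumption are allowed. Let $R_t$ be the yield of a perpetuity and $\beta$ the smallest depreciation rate of satisfaction. Our main result, Theorem \ref{main}, states that an efficient allocation becomes stationary whenever
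\[
R_t\le\beta\qquad\text{for all large }t.
\]
Under increasing marginal impatience it then converges to the unique steady state. If production needs capital and its marginal product never exceeds $\beta$, the condition holds for all aggregators in our class. For given aggregators, it also holds for all large $\beta$ whenever production needs capital, and in exchange economies whose depreciation rates are of comparable size (Theorem \ref{prim}).

A condition of this kind is necessary. For every $c>2+2\sqrt2$ we construct a two-agent economy with a constant endowment and exponential kernels that has a periodic efficient allocation with $R_t\le c\beta$. If discounting is heavy enough, both agents can moreover have increasing marginal impatience (Theorem \ref{cycles}). In such an economy neither recursivity nor local substitution can cause cycles alone. We do not determine the best constant between $1$ and $2+2\sqrt2$.

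The proof of the turnpike theorem rests on a new Lyapunov function. At any date, an agent is indifferent to pausing at the constant level of satisfaction that gives his continuation utility and resuming his path later. This gives one inequality for each length of the pause. We average these inequalities with weights chosen so that the result can be summed over agents with different memories. The weights are nonnegative when $R\le\beta$.

Section 2 describes the economy and Section 3 derives the first order conditions. Section 4 proves the turnpike theorem and Section 5 constructs the cycles. Three auxiliary lemmas are in the Appendix.

\section{Problem formulation and existence result}

There are $N$ agents living on $[0,\infty)$. We omit the index $i$ when we consider a single agent. A consumption plan is a nondecreasing, right-continuous function $C$ with $C_{0-}=0$ whose increments over unit intervals are bounded. Each agent also has a given past, a nonzero measure on $(-\infty,0)$ with the same boundedness property, by which we extend $dC$. His level of satisfaction is
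\begin{equation}\label{Y}
Y_t=\int_{(-\infty,t]}\theta(t-s)\,dC_s,\qquad t\in\mathbb R,
\end{equation}
and his utility is the bounded solution of
\begin{equation}\label{U}
U_t=\int_t^T f(Y_s,U_s)\,ds+U_T,\qquad 0\le t\le T<\infty.
\end{equation}
This is the stationary, infinite-horizon form of the preferences in \cite{LRY}.

Capital takes values in $[0,\bar k]$, starts at $k_0$ and has net product $F$. A production plan is a right-continuous function $K$ with values in $[0,\bar k]$ and $K_{0-}=k_0$ whose output
\[
dD_t=F(K_t)\,dt-dK_t
\]
is a nonnegative measure. The case $\bar k=0$ is the exchange economy with constant endowment $F(0)$. An allocation $(C^1,\dots,C^N,K)$ is feasible if $\sum_i dC^i\le dD$. It is \emph{efficient} if it maximizes $\sum_i\alpha_iU^i_0$ over feasible allocations for some weights $\alpha_i>0$.

The following assumption is in force throughout.

\begin{assumption}\label{a1}
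\begin{description}
\item[(i)] Each $f^i:\mathbb R_+\times\mathbb R\to\mathbb R$ is continuous and concave, and it is strictly increasing and strictly concave in $y$. The derivative $\partial_yf^i$ is continuous on $(0,\infty)\times\mathbb R$. The derivative $\partial_uf^i$ is continuous on $\mathbb R_+\times\mathbb R$, and $0<\delta_0\le-\partial_uf^i\le\delta_1$.
\item[(ii)] Each $\theta^i:\mathbb R_+\to(0,\infty)$ is $C^2$, log-convex and has integral one. Its depreciation rate $-(\theta^i)'/\theta^i$, which is nonincreasing, has initial value $b_i$ and limit $\beta_i>0$. We put $\beta=\min_i\beta_i$ and $b=\max_ib_i$.
\item[(iii)] $F:[0,\bar k]\to\mathbb R_+$ is continuous and strictly concave, and $F(k_0)>0$.
\end{description}
\end{assumption}

Let $\bar u(y)$ be the solution of $f(y,u)=0$, that is, the utility of the constant level $y$. It is continuous and strictly increasing, and we denote its inverse by $\bar y$. The rate of time preference is $\rho(y)=-\partial_uf(y,\bar u(y))$. An agent has \emph{increasing marginal impatience} if $\rho$ is strictly increasing.

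\begin{remark}
Condition (ii) covers the usual kernel $\beta_ie^{-\beta_it}$ and all finite mixtures of such kernels. Condition (i) allows infinite marginal felicity at zero, but not $f(0,u)=-\infty$. It covers time-additive utility with a power felicity of exponent in $(0,1)$, which under certainty represents Epstein--Zin preferences with elasticity of substitution above one \cite{LRY}. It also covers the aggregator $h(y)-e^u$ of \cite{EH} for bounded, positive, increasing and strictly concave $C^1$ functions $h$, after extending $e^u$ linearly outside the range of utility. In that case $\rho=h$.
\end{remark}

By (ii), $Y$ is bounded, $Y_0>0$, and $e^{bt}Y_t$ is nondecreasing. For an agent with weight $\alpha$ we set
\[
\lambda_t=\alpha\exp\Big(\int_0^t\partial_uf(Y_s,U_s)\,ds\Big),\qquad n_t=\lambda_t\,\partial_yf(Y_t,U_t).
\]
Concavity in $y$ gives
\begin{equation}\label{nY}
n_tY_t\le\lambda_t\big(f(Y_t,U_t)-f(0,U_t)\big),
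\end{equation}
so $nY$ is integrable.

\begin{proposition}\label{p1}
\begin{description}
\item[(1)] For every bounded measurable $Y\ge0$, Equation \eqref{U} has a unique bounded solution. It is concave in $Y$ and continuous under bounded a.e.\ convergence, and $U_t$ is strictly increasing in $(Y_s)_{s\ge t}$.
\item[(2)] Let $Y$ be given by \eqref{Y}, and let $\tilde Y\ge0$ be any bounded measurable function, with utility $\tilde U$. Then
\begin{equation}\label{grad}
\lambda_t(\tilde U_t-U_t)\le\int_t^\infty n_s(\tilde Y_s-Y_s)\,ds.
\end{equation}
\end{description}
\end{proposition}

\begin{proof}
Bounded solutions are the fixed points of
\[
U\mapsto\int_\cdot^\infty e^{-\delta_1(s-\cdot)}\big(f(Y_s,U_s)+\delta_1U_s\big)\,ds.
\]
This is a contraction of modulus $1-\delta_0/\delta_1$ in the supremum norm. The integrand is concave, nondecreasing in $U$ and strictly increasing in $Y$, so (1) follows by iteration. For (2), concavity gives $-(\lambda(\tilde U-U))'\le n(\tilde Y-Y)$, and $\lambda_t\to0$.
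\end{proof}

In particular, $\bar y(U_t)$ is well defined and lies in $(0,\sup Y]$. The feasible set is convex and utilities are concave and strictly monotone. Hence every Pareto optimum is efficient in our sense once the agents who consume nothing are deleted.

\begin{theorem}
For all weights $\alpha_i>0$ there is an efficient allocation.
\end{theorem}

\begin{proof}
Output over any unit interval is at most $\bar k+\max F$. By Helly's theorem, a maximizing sequence has a subsequence along which the $C^i$, $D$ and $K$ converge outside a countable set. The limit is feasible, and the levels of satisfaction converge boundedly and a.e. Now apply Proposition \ref{p1}.
\end{proof}

\section{First order conditions for efficiency}

The weighted marginal utility of consumption at time $t$ is
\[
m_t=\int_t^\infty\theta(s-t)\,n_s\,ds.
\]
Note that $e^{-bt}m_t$ is nonincreasing. The next theorem adapts the Kuhn--Tucker conditions of \cite{BR00,LRY}. The formula for $\psi^0$ is the one used in \cite{BR01}.

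\begin{theorem}\label{KT}
A feasible allocation is efficient for the weights $\alpha_i$ if and only if there is a continuous, integrable function $\psi$ such that
\begin{description}
\item[(i)] $m^i\le\psi$, with equality $dC^i$-a.e., for every $i$;
\item[(ii)] $\sum_iC^i=D$;
\item[(iii)] $\int\psi\,d\tilde D\le\int\psi\,dD$ for the output $\tilde D$ of every production plan.
\end{description}
In this case each $n^i$ is integrable, and one may take $\psi=\psi^0:=\max_im^i$.
\end{theorem}

\begin{proof}
Sufficiency follows from \eqref{grad} and Fubini's theorem, since for any other feasible allocation
\[
\sum_i\alpha_i(\tilde U^i_0-U^i_0)\le\sum_i\int m^i\,(d\tilde C^i-dC^i)\le\int\psi\,(d\tilde D-dD)\le0.
\]
For necessity, mix the efficient allocation with a fraction $\varepsilon\le1/2$ of another feasible one. Applying \eqref{grad} at the mixture gives $\sum_i\int n^{i,\varepsilon}\tilde Y^i\,dt\le\sum_i\int n^{i,\varepsilon}Y^i\,dt$. Let $\varepsilon\to0$. We use Fatou's lemma on the left. On the right, dominated convergence applies by \eqref{nY} and $Y^i\le2Y^{i,\varepsilon}$. Thus
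\[
\sum_i\int n^i\tilde Y^i\,dt\le\sum_i\int n^iY^i\,dt<\infty,\qquad\text{and so}\qquad\sum_i\int m^i\,d\tilde C^i\le\sum_i\int m^i\,dC^i.
\]
Giving agent $i$ the constant rate $F(k_0)$ keeps $\tilde Y^i$ away from zero. Hence $n^i$ is integrable, and $m^i$ is continuous and integrable. Now take any production plan and give its output at each date to the first agent with $m^i=\psi^0$. This yields
\[
\int\psi^0\,d\tilde D\le\sum_i\int m^i\,dC^i\le\int\psi^0\,dD,
\]
which is (iii). The choice $\tilde D=D$ gives (i) and (ii).
\end{proof}

We call such a $\psi$ a \emph{supporting price}. At this price each $C^i$ is optimal among the plans that cost no more, so efficient allocations are competitive equilibria with transfers. The yield of a perpetuity is
\[
R_t=\psi_t/\Psi_t,\qquad\text{where }\Psi_t=\int_t^\infty\psi_s\,ds.
\]

Put $a=1/\theta(0)$. By Lemma \ref{kernel}, there is a function $j\ge0$ with
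\begin{equation}\label{j}
a\theta'+\Big(1+\int_0^\infty j\Big)\theta=j*\theta,\qquad a\beta+\int_0^\infty(e^{\beta x}-1)j(x)\,dx\le1.
\end{equation}
For an exponential kernel, $a=1/\beta_i$ and $j=0$. Integrals against $j$ are always over $(0,\infty)$. We define
\begin{gather*}
\Pi_t=\int_t^\infty n_s\,ds,\qquad M_t=\int_t^\infty m_s\,ds,\qquad W_t=\int_t^\infty n_sY_s\,ds,\\
H_t(x)=\int_t^\infty m_sY_{s-x}\,ds,\qquad Z_t=aY_t+\int j(x)\int_{t-x}^tY_s\,ds\,dx.
\end{gather*}
The bounded function $Z$ is the stock of consumption that the agent has not yet used up.

\begin{lemma}
For an efficient allocation with supporting price $\psi$, we have
\begin{align}
dC_t&=Y_t\,dt+dZ_t,\label{Z}\\
\Pi_t&=M_t+am_t+\int(M_t-M_{t+x})j(x)\,dx,\label{Pi}\\
W_t&=\int_{(t,\infty)}\psi\,dC+am_tY_t+\int\big(H_t(x)-H_{t+x}(x)\big)j(x)\,dx.\label{W}
\end{align}
Moreover, for some constant $\kappa$,
\begin{gather}
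\lambda_t\le\kappa\psi_t,\qquad am_tY_t\le W_t\le\kappa\lambda_t,\label{bounds}\\
F(K_t)\Psi_t\le\int_{(t,\infty)}\psi\,dD,\qquad \psi_tK_t\le\psi_tK_{t-}\le\sum_iW^i_t.\label{firm}
\end{gather}
\end{lemma}

\begin{proof}
Differentiating $Y$ and $m$ and using \eqref{j} gives
\[
dC_t=a\,dY_t+\Big(Y_t+\int(Y_t-Y_{t-x})j(x)\,dx\Big)dt,\qquad n_t=m_t-am'_t+\int(m_t-m_{t+x})j(x)\,dx.
\]
The first identity is \eqref{Z}, and the second integrates to \eqref{Pi}. For \eqref{W}, multiply the second by $Y$, integrate by parts, insert the first, and use $m\,dC=\psi\,dC$.

Since $Y$ and $U$ are bounded, $\partial_yf(Y,U)$ is bounded away from zero. This gives $\lambda\le\kappa m\le\kappa\psi$. The rest of \eqref{bounds} follows from \eqref{W} and \eqref{nY}. For \eqref{firm}, apply Theorem \ref{KT} (iii) to the two plans that follow $K$ before $t$ and equal $K_t$, respectively $0$, from $t$ on, and note that $\int_{[t,\infty)}m\,dC\le W_t$.
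\end{proof}

\section{Long-run behavior of efficient allocations}

A point $(y,k)\in\mathbb R^N_+\times[0,\bar k]$ with $\sum_iy_i=F(k)$ is a \emph{steady state} if there is an $r>0$ such that
\begin{equation}\label{ss}
k\text{ maximizes }k'\mapsto F(k')-rk',\qquad\rho_i(y_i)=r\ \text{ if }y_i>0,
\end{equation}
and $\rho_i(0)\ge r$ if $y_i=0$. We call a point with $\sum_iy_i=F(k)$ \emph{stationary} if it is zero or satisfies \eqref{ss} for some $r>0$. Neither notion involves the kernels. We write $\mathbf Y=(Y^1,\dots,Y^N)$.

\begin{theorem}\label{main}
Under Assumption \ref{a1}, consider an efficient allocation that has a supporting price with
\begin{equation}\label{cond}
R_t\le\beta\qquad\text{for all large }t.
\end{equation}
\begin{description}
\item[(1)] The oscillation of $(\mathbf Y,K)$ over $[t,t+1]$ tends to zero, and every limit point of $(\mathbf Y_t,K_t)$ is stationary.
\item[(2)] If there are at most countably many stationary points, $(\mathbf Y_t,K_t)$ converges to a steady state.
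\item[(3)] If all agents have increasing marginal impatience, there is exactly one steady state, and $(\mathbf Y_t,K_t)$ converges to it.
\end{description}
\end{theorem}

If $Y^i_t\to y_i$, then \eqref{Z} shows that $C^i_{t+h}-C^i_t\to y_ih$ for every $h>0$. Condition \eqref{cond} follows from primitives in the standard models.

\begin{theorem}\label{prim}
Under Assumption \ref{a1}, every efficient allocation has a supporting price satisfying \eqref{cond} in each of the following cases.
\begin{description}
\item[(a)] $F(0)=0$ and $F'(0+)\le\beta$.
\item[(b)] $F(0)=0$ and $\beta\ge\bar\beta$, where $\bar\beta<\infty$ depends only on $F$ and $f^1,\dots,f^N$.
\item[(c)] $\bar k=0$, $b\le\Lambda\beta$ and $\beta\ge\bar\beta$, where $\bar\beta<\infty$ depends only on $\Lambda$, $F(0)$ and $f^1,\dots,f^N$.
\end{description}
\end{theorem}

\subsection{A Lyapunov function}

The key lemma concerns the constant flow that has the same market value as an agent's future consumption, a quantity familiar from Weitzman \cite{W}. Up to the derivative of a bounded function, it is at most the constant level that has the same utility.

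\begin{lemma}\label{key}
Suppose that $R\le\beta$ on $[t_0,\infty)$. For each agent there is a bounded, locally absolutely continuous function $J$ such that
\[
\frac1{\Psi_t}\int_{(t,\infty)}\psi\,dC\le\bar y(U_t)+J'_t\qquad\text{for a.e.\ }t\ge t_0.
\]
\end{lemma}

\begin{proof}
Fix $t\ge t_0$ and write $\bar y=\bar y(U_t)$. For $\tau\in[0,\infty]$, let $\tilde Y_s=\bar y$ on $[t,t+\tau)$ and $\tilde Y_s=Y_{s-\tau}$ afterwards. Its utility equals $U_t$ on $[t,t+\tau)$ and $U_{s-\tau}$ afterwards. The path $\tilde Y$ need not come from a consumption plan, but \eqref{grad} applies and gives
\[
W_t\le\bar y\,(\Pi_t-\Pi_{t+\tau})+\int_t^\infty n_{s+\tau}Y_s\,ds.
\]
We use this for $\tau=\infty$, and for $\tau=x+\sigma$ averaged against $\theta(\sigma)\,d\sigma$. The results are
\begin{align}
W_t&\le\bar y\,\Pi_t,\label{P1}\\
W_t&\le\bar y\,(\Pi_t-M_{t+x})+H_{t+x}(x),\qquad x\ge0.\label{P2}
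\end{align}

Let $g=1/\Psi$. Then $0\le g'=Rg\le\beta g$ on $[t_0,\infty)$, so \eqref{j} gives
\[
w_t:=g_t-ag'_t-\int(g_{t+x}-g_t)j(x)\,dx\ge0.
\]
Give \eqref{P1} the weight $w_t$. Give \eqref{P2} the weight $ag'_t$ at $x=0$ and the weight $(g_{t+x}-g_t)j(x)\,dx$ for $x>0$. The weights are nonnegative and add up to $g_t$. Therefore
\begin{equation}\label{avg}
g_tW_t\le\Gamma_t\,\bar y+ag'_tH_t(0)+\int(g_{t+x}-g_t)H_{t+x}(x)j(x)\,dx,
\end{equation}
where, by \eqref{Pi},
\begin{align*}
\Gamma_t&=g_t\Pi_t-ag'_tM_t-\int(g_{t+x}-g_t)M_{t+x}\,j(x)\,dx\\
&=w_tM_t+ag_tm_t+\int g_{t+x}(M_t-M_{t+x})j(x)\,dx.
\end{align*}
The last expression is increasing in the function $m$. Since $m\le\psi$,
\[
\Gamma_t\le w_t\Psi_t+aR_t+\int(g_{t+x}\Psi_t-1)j(x)\,dx=1.
\]
Inserting \eqref{W} into \eqref{avg}, we obtain
\[
g_t\int_{(t,\infty)}\psi\,dC\le\bar y+a\big(g'_tH_t(0)-g_tm_tY_t\big)+\int\big(g_{t+x}H_{t+x}(x)-g_tH_t(x)\big)j(x)\,dx.
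\]
The last two terms form the a.e.\ derivative of
\[
J_t=ag_tH_t(0)+\int j(x)\int_t^{t+x}g_sH_s(x)\,ds\,dx.
\]
This function is bounded, because $0\le g_sH_s(x)\le\sup Y$ and $\int xj(x)\,dx<\infty$.
\end{proof}

We combine the lemma with a potential for continuation utility, in the spirit of the stability arguments for models without memory in \cite{E87,MS}. Let
\[
Q(u)=\int_{\bar u(0)}^u\frac{dv}{\partial_yf(\bar y(v),v)},\qquad G(y,u)=y-\bar y(u)-\frac{f(y,u)}{\partial_yf(\bar y(u),u)}.
\]
The integrand of $Q$ is bounded on $(\bar u(0),\bar u(\sup Y)]$. Clearly $G(\bar y(u),u)=0$. For $y\ne\bar y=\bar y(u)$, the tangent inequality at $\bar y$ and strict concavity give
\begin{equation}\label{G}
G(y,u)\ge(y-\bar y)\Big(1-\frac{f(y,u)}{2f((y+\bar y)/2,u)}\Big)>0.
\end{equation}

\begin{proposition}\label{lyap}
If $R\le\beta$ on $[t_0,\infty)$, the function
\[
L_t=K_t+\sum_i\big(Z^i_t-J^i_t-Q^i(U^i_t)\big)
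\]
is bounded and locally absolutely continuous, and $L'_t\le-\sum_iG^i(Y^i_t,U^i_t)$ for a.e.\ $t\ge t_0$.
\end{proposition}

\begin{proof}
By \eqref{Z} and $\sum_iC^i=D$,
\begin{equation}\label{stock}
d\Big(K_t+\sum_iZ^i_t\Big)=\Big(F(K_t)-\sum_iY^i_t\Big)dt.
\end{equation}
By \eqref{U}, $-\frac{d}{dt}Q(U_t)=Y_t-\bar y(U_t)-G(Y_t,U_t)$. Hence
\[
L'_t=F(K_t)-\sum_i\big(\bar y^i(U^i_t)+(J^i_t)'\big)-\sum_iG^i(Y^i_t,U^i_t).
\]
The first sum is at least $F(K_t)$ by Lemma \ref{key} and \eqref{firm}.
\end{proof}

\subsection{Convergence to steady states}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: satisfaction becomes constant.} By Proposition \ref{lyap}, $G(Y_t,U_t)$ is integrable at infinity for each agent. The middle term of \eqref{G} is continuous and positive on $\{y\ne\bar y(u)\}$. By compactness, $\{t:|Y_t-\bar y(U_t)|\ge\varepsilon\}$ has finite measure for every $\varepsilon>0$. Since $U'=f(\bar y(U),U)-f(Y,U)$, the oscillations of $U$ and of $\bar y(U)$ over $[t,t+1]$ tend to zero. As $e^{bt}Y_t$ is nondecreasing,
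\[
\frac{e^{-bh}}h\int_{t-h}^tY_s\,ds\le Y_t\le\frac{e^{bh}}h\int_t^{t+h}Y_s\,ds.
\]
Letting $t\to\infty$ and then $h\to0$ gives $Y_t-\bar y(U_t)\to0$.

Take any sequence $t_l\to\infty$. Along a subsequence, $Y^i_{t_l+s}\to y_i$ and $U^i_{t_l+s}\to\bar u^i(y_i)$ locally uniformly in $s\in\mathbb R$, and $Z^i_{t_l+s}$ also tends to a constant. By \eqref{stock}, we may assume that $K_{t_l+s}\to k(s)$ locally uniformly, where $k'=F(k)-\sum_iy_i$. For (1), we must show that $k$ is constant and $(y,k)$ is stationary. From now on we use the supporting price $\psi=\psi^0$, for which $e^{-bt}\psi_t$ is nonincreasing.

If $y=0$, then \eqref{nY} gives $W^i_{t_l+s}=o(\lambda^i_{t_l+s})$. By \eqref{bounds} and \eqref{firm}, $k\equiv0$, and hence $F(0)=0$. So suppose that $y\ne0$.

\emph{Step 2: the limiting interest rate.} Consider an agent with $y_i>0$ and put $r=\rho_i(y_i)$. Locally uniformly, $n_{t_l+s}/\lambda_{t_l}$ converges to a positive multiple of $e^{-rs}$. The same is then true of $m_{t_l+s}/\lambda_{t_l}$, because by monotonicity of $\theta$ and \eqref{bounds} the tails satisfy
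\[
\int_S^\infty\theta(x)n_{t+x}\,dx\le m_{t+S}\le\frac{\kappa e^{-\delta_0S}\lambda_t}{aY_{t+S}}.
\]
By \eqref{Z}, the agent consumes in any given interval $(t_l+s,t_l+s+h]$ once $l$ is large. That interval therefore contains a point where $m=\psi$. Since $e^{-bt}\psi_t$ is monotone, we conclude that
\begin{equation}\label{price}
\psi_{t_l+s}/\psi_{t_l}\to e^{-rs}\qquad\text{locally uniformly.}
\end{equation}
In particular, $r$ is the same for all agents with $y_i>0$.

\emph{Step 3: capital.} Let $k^*$ be the maximizer of $F_r(k):=F(k)-rk$. Take a smooth $\phi:\mathbb R\to[0,1]$ supported in $(-S,S)$, and put $\tilde k=k+\varepsilon\phi(k^*-k)$. For small $\varepsilon>0$, we have $F(\tilde k)-\tilde k'\ge\frac12\sum_iy_i$. Add to $\tilde k$ the affine function that makes it agree with $K_{t_l+s}$ at $s=\pm S$, and truncate the result to $[0,\bar k]$. The affine correction tends to zero. For large $l$, replacing $K$ by this path on $[t_l-S,t_l+S]$ thus gives a production plan. Theorem \ref{KT} (iii), \eqref{price} and an integration by parts give
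\[
0\ge\int e^{-rs}\big(F_r(\tilde k)-F_r(k)\big)ds\ge\varepsilon\int e^{-rs}\phi\,\big(F_r(k^*)-F_r(k)\big)ds.
\]
Hence $k\equiv k^*$, which proves (1).

\emph{Step 4: proof of (2).} By (1), the set of limit points is compact and connected. Being countable, it is a single point $(y,k)$. Then $t^{-1}\log\lambda^i_t\to-\rho_i(y_i)$, and $\lambda^i\le\kappa\psi$. If $y\ne0$, then $\psi_{t+1}/\psi_t\to e^{-r}$ by \eqref{price}, so $\rho_i(y_i)\ge r$ for all $i$. If $y=0$, then $K_t\to0$, and Lemma \ref{post} gives $\psi_t=O(e^{-\gamma t})$ for every positive $\gamma<F'(0+)$. Hence $F'(0+)\le r:=\min_i\rho_i(0)$. In both cases $(y,k)$ is a steady state.

\emph{Step 5: proof of (3).} Let $(y,k)$ and $(\hat y,\hat k)$ be two steady states, or two nonzero stationary points with the same set of consuming agents. Let their rates be $r\le\hat r$. Then $y_i\le\hat y_i$ for all $i$, $k\ge\hat k$, and
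\[
\sum_i(y_i-\hat y_i)=F(k)-F(\hat k)\ge r(k-\hat k)\ge0.
\]
So the two points coincide. There are thus finitely many stationary points and at most one steady state, and (2) applies.
\end{proof}

\subsection{Bounds for the yield}

\begin{proof}[Proof of Theorem \ref{prim}]
(a) Let $\psi_t=\max_{0\le s\le t}e^{-\beta(t-s)}\psi^0_s$, and let $\sigma(t)$ be the smallest maximizer. Since $e^{\beta t}\psi_t$ is nondecreasing, $\Psi\ge\psi/\beta$. It remains to show that $\psi$ is a supporting price.

Let $\tilde K$ be a production plan. Let $d\hat D$ be the image of $e^{-\beta(t-\sigma(t))}d\tilde D_t$ under $\sigma$, and put
\[
\eta_s=\int 1_{\{\sigma(t)\le s<t\}}e^{-\beta(t-s)}\,d\tilde D_t.
\]
Then $d\eta=\beta\eta\,ds+d\hat D-d\tilde D$. Since $F(k)\le\beta k$, we have $\eta_s\le\int_{(s,\infty)}e^{-\beta(t-s)}d\tilde D_t\le\tilde K_s$. Thus $\tilde K-\eta$ is a production plan, with output
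\[
\big(F(\tilde K-\eta)-F(\tilde K)+\beta\eta\big)ds+d\hat D\ge d\hat D.
\]
It follows that $\int\psi\,d\tilde D=\int\psi^0\,d\hat D\le\int\psi^0\,dD$. The choice $\tilde K\equiv k_0$ shows that $\psi$ is integrable, and the choice $\tilde K=K$ shows that $\psi=\psi^0$ $dD$-a.e. This proves (a).

For (b) and (c), take $\psi=\psi^0$, assume $\beta\ge1$ and put $\lambda^*=\max_i\lambda^i$. We claim that, for all large $t$,
\begin{equation}\label{unif}
|U^i_t|\le\kappa_0,\qquad\sum_iW^i_t\le\kappa_0\lambda^*_t,\qquad\lambda^*_t\le\kappa_0\Psi_t,
\end{equation}
where $\kappa_0$ depends only on $F$ and the aggregators. Indeed, $\int_t^{t+1}Y_s\,ds\le\bar k+\max F+1$ for large $t$, and $f$ grows at most linearly. The first bound follows from $|U_t|\le\int_t^\infty e^{-\delta_0(s-t)}|f(Y_s,0)|\,ds$, and the second from \eqref{nY}. For the third, use $\Psi_t\ge M_t\ge(1-e^{-1})\int_{t+1}^{t+2}n_s\,ds$ and the fact that $Y\le2(\bar k+\max F+1)$ on half of $[t+1,t+2]$.

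(b) By (a), we may assume that $F'(0+)=\infty$. Put $\gamma=\delta_1+1$, and choose $k_1>0$ such that $F$ has slope at least $\gamma$ on $[0,2k_1]$. By \eqref{bounds}, $\psi_t$ is not $O(e^{-\gamma t})$, so Lemma \ref{post} shows that $K\ge k_1$ at arbitrarily late dates. By the same lemma, for every large $t$ there is an $s\le t$ at which \eqref{unif} holds, $K_{s-}\ge k_1$ and $\psi_t\le e^{-\gamma(t-s)}\psi_s$. By \eqref{firm},
\[
\psi_t\le e^{-\gamma(t-s)}\kappa_0\lambda^*_s/k_1\le\kappa_0\lambda^*_t/k_1.
\]
Hence $R_t\le\kappa_0^2/k_1$, and $\bar\beta=\max(1,\kappa_0^2/k_1)$ works.

(c) Put $h=1/b$, and let $\Delta^i_s\le Y^i_s$ be the part of $Y^i_s$ due to consumption in $(t,t+h]$. Since $\theta^i(x)\le be^{-\beta x}$ and $dC^i\le F(0)\,dt$, we have $\Delta^i_s\le3F(0)e^{-\beta(s-t)}$. Let $\omega(y)$ be the maximum of $f^i(y,u)-f^i(0,u)$ over $i$ and $|u|\le\kappa_0$. Concavity gives $n^i_s\Delta^i_s\le\lambda^i_s\,\omega(\Delta^i_s)$. As $e^{-bt}\psi_t$ is nonincreasing,
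\[
\frac{F(0)h}3\psi_{t+h}\le\int_{(t,t+h]}\psi\,dD=\sum_i\int_t^\infty n^i_s\Delta^i_s\,ds\le N\lambda^*_t\,I(\beta),
\]
where $I(\beta)=\int_0^\infty e^{-\delta_0x}\omega\big(3F(0)e^{-\beta x}\big)dx$. By \eqref{unif}, $R_{t+h}\le3N\kappa_0e^{\delta_1}F(0)^{-1}I(\beta)\Lambda\beta$ for large $t$. Since $I(\beta)\to0$ as $\beta\to\infty$, this proves (c).
\end{proof}

\section{Construction of efficient cycles}

\begin{theorem}\label{cycles}
Let $N=2$, $\bar k=0$, $\theta^i(t)=\beta_ie^{-\beta_it}$ and $r>0$. Suppose that one of the following holds:
\begin{description}
\item[(a)] $\dfrac1{\beta_1(\beta_1+r)}-\dfrac1{\beta_2(\beta_2+r)}>\dfrac4{r^2}$;
\item[(b)] $\beta_2>2\beta_1$, and $r$ is large enough given $\beta_1$ and $\beta_2$.
\end{description}
Then there are strictly concave aggregators satisfying Assumption \ref{a1}, an endowment $F(0)$ and pasts for which an efficient allocation has positive, periodic and nonconstant consumption rates. Its yield can be made uniformly as close to $r$ as we wish. In case (b), both agents can be taken to have increasing marginal impatience.
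\end{theorem}

If $r>(2+2\sqrt2)\beta_1$, then (a) holds for large $\beta_2$. Theorem \ref{main} (1) therefore fails if \eqref{cond} is replaced by $R_t\le c\beta$ with $c>2+2\sqrt2$. By (b), Theorem \ref{main} (3) fails if \eqref{cond} is dropped.

We perturb the linear aggregator $y-y_0-ru$. The next lemma reduces the construction to the equations obtained at first order. We write $\oint$ for the integral over one period.

\begin{lemma}\label{real}
Let $x,V_1,V_2$ be smooth functions with a common period such that each $z_i=(V_i,V_i')$ embeds the circle in $\mathbb R^2$. Let $\Phi_1,\Phi_2$ be smooth functions of $(u,v)\in\mathbb R^2$ with uniformly positive definite Hessians. Suppose that
\begin{gather}
V_1+V_1'/\beta_1+V_2+V_2'/\beta_2=0,\label{c1}\\
\partial_u\Phi_i(z_i)+r\,\partial_v\Phi_i(z_i)-\big(\partial_v\Phi_i(z_i)\big)'=x-\frac{x'}{\beta_i+r},\qquad i=1,2.\label{c2}
\end{gather}
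Then there are economies with periodic efficient allocations as in Theorem \ref{cycles}. Agent $i$ has increasing marginal impatience if, in addition, $\partial_u\Phi_i(u,0)+r\partial_v\Phi_i(u,0)$ has a positive derivative in $u$ and $\partial_v\Phi_i(u,0)=0$ for large $|u|$.
\end{lemma}

\begin{proof}
We first make $\nabla\Phi_i$ bounded. Write $\Phi_i=\Phi^0+\eta\sqrt{1+|z|^2}$ with $\eta>0$ so small that $\Phi^0$ is uniformly convex, and replace $\Phi^0$ by $\min_{z'}\{\Phi^0(z')+A|z-z'|\}$. The new $\Phi_i$ is $C^1$, strictly convex and Lipschitz. For large $A$ it is unchanged on a prescribed closed ball $O$ centered at zero, which we choose to contain $z_i$ in its interior. Under the additional hypothesis, we take $O$ so large that $\partial_v\Phi_i(u,0)=0$ outside $O$. This property is preserved, since the modified $\Phi^0$ has gradient $(\pm A,0)$ at the points of the axis where it has changed.

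Put $Y^i=y_0+rV_i-V_i'$ and $c^i=Y^i+(Y^i)'/\beta_i$, with $y_0$ so large that both are positive. The rates $c^i$ are nonconstant. Used on all of $\mathbb R$, they generate $Y^i$, and $c^1+c^2=2y_0=:F(0)$ by \eqref{c1}. For small $\varepsilon>0$, let
\[
\psi_t=\exp\Big(-rt-\varepsilon\int_0^tx\Big),\qquad\pi^i=\psi-\psi'/\beta_i.
\]
It suffices to find aggregators for which $n^i$ is proportional to $\pi^i$. Then $m^i=\psi$ for suitable weights, Theorem \ref{KT} gives efficiency, and $R=r+O(\varepsilon)$.

Fix $i$ and drop it. The rate $\tilde r=-\pi'/\pi$ is periodic and equals $r+\varepsilon E+O(\varepsilon^2)$, where $E$ is the right side of \eqref{c2}. Let $S$ be the periodic solution of $S'=\tilde rS-Y'$. It is smooth in $\varepsilon$, and $S=V'+\varepsilon S_1+O(\varepsilon^2)$ with $S_1'=rS_1+EV'$. By \eqref{c2},
\[
r\oint S_1=-\oint EV'=-r\oint\partial_v\Phi(z)V'.
\]
Let $q=\partial_v\Phi(z)+\nu V'$. The function $(\varepsilon,\nu)\mapsto\varepsilon^{-1}\oint S/(1-\varepsilon q)$ is smooth and equals $\nu\oint(V')^2$ at $\varepsilon=0$. So it vanishes along a smooth curve $\nu=\nu(\varepsilon)$ with $\nu(0)=0$. With this choice, we define the periodic functions
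\[
U_t=V(0)+\int_0^t\frac S{1-\varepsilon q},\qquad p=\frac{\tilde r(1-\varepsilon q)+\varepsilon q'-r}\varepsilon,\qquad\sigma=\frac{Y-y_0-rU+U'}\varepsilon.
\]
They are smooth in $\varepsilon$ up to $\varepsilon=0$, where $U=V$ and $(p,q)=\nabla\Phi(z)$ by \eqref{c2}. The equation for $S$ says that $\sigma'=pU'+qU''$. After adding a constant to $\Phi$, we therefore have $\sigma=\Phi(z)$ at $\varepsilon=0$.

By Lemma \ref{jet}, there are smooth functions $\chi^\varepsilon$, supported in the interior of $O$ and tending to zero in $C^2$, such that $\Phi^\varepsilon=\Phi+\chi^\varepsilon$ has value $\sigma$ and gradient $(p,q)$ along $(U,U')$. For small $\varepsilon$, $\Phi^\varepsilon$ is strictly convex. Define $f$ by
\[
f(y,u)=-v\quad\Longleftrightarrow\quad y=y_0+ru-v+\varepsilon\Phi^\varepsilon(u,v).
\]
Then $f$ is $C^1$ and strictly concave on $\mathbb R^2$, with
\[
\partial_yf=\frac1{1-\varepsilon\partial_v\Phi^\varepsilon},\qquad-\partial_uf=\frac{r+\varepsilon\partial_u\Phi^\varepsilon}{1-\varepsilon\partial_v\Phi^\varepsilon}.
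\]
So Assumption \ref{a1} (i) holds. By the definition of $\sigma$, $U'=-f(Y,U)$. Moreover,
\[
\frac{n'}n=\frac{-(r+\varepsilon p)+\varepsilon q'}{1-\varepsilon q}=-\tilde r,
\]
as required.

Finally, $\rho(\bar y(u))$ is the above expression for $-\partial_uf$ at $(u,0)$. Under the additional hypothesis, its derivative on $O$ is $\varepsilon(\partial_{uu}\Phi+r\partial_{uv}\Phi+o(1))>0$. Outside $O$ it equals $r+\varepsilon\partial_u\Phi(u,0)$, which is strictly increasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cycles}]
For any smooth $\xi$, Equation \eqref{c1} is solved by
\[
V_1=\xi+\xi'/\beta_2,\qquad V_2=-(\xi+\xi'/\beta_1).
\]

(a) Let $\omega>0$, $s=\mathrm i\omega$, $\mu=s(r-s)$ and $B_i=\beta_i(\beta_i+r)$. Take
\[
\xi=\mathrm{Re}\,e^{st},\qquad x=\mathrm{Re}\big(X(1+s/\beta_1)(1+s/\beta_2)e^{st}\big),\qquad\Phi_i=\frac{A_i}2\Big(v-\frac{ru}2\Big)^2+\frac{d_i}2u^2.
\]
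The curves $z_i$ are ellipses, and \eqref{c2} becomes
\[
A_1(\mu-r^2/4)+d_1=X(1+\mu/B_1),\qquad A_2(\mu-r^2/4)+d_2=-X(1+\mu/B_2).
\]
These equations have solutions $A_i,d_i>0$ if both right sides lie in the open cone spanned by $1$ and $\mu-r^2/4$. The opening angle of this cone is $\pi-4\omega/r+O(\omega^2)$. The angle between the two right sides is $\pi-\omega r(1/B_1-1/B_2)+O(\omega^2)$, which is smaller for small $\omega$. So a suitable $X\in\mathbb C$ exists, and Lemma \ref{real} applies.

(b) \emph{Step 1: the paths.} Fix $\gamma\in(\beta_1,\beta_2/2)$, and choose $T$ so large that $\zeta_0=1/(1+e^{\gamma T})$ satisfies $(1-2\zeta_0)/(2\gamma)>1/\beta_2$. Let $\phi_1$ be the probability density on $(0,1)$ proportional to $\exp(-1/(t(1-t)))$. For small $\tau>0$, let $\phi(t)=\tau^{-1}\phi_1(t/\tau)$ on $[0,T]$, and extend it antiperiodically by $\phi(t+T)=-\phi(t)$. Let $\zeta$ and $\xi$ be the antiperiodic solutions of $\zeta'+\gamma\zeta=\phi$ and $\xi'=\zeta$. As $\tau\to0$, uniformly in $t\in[0,1]$,
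\[
\zeta(\tau t)\to-\zeta_0+\int_0^t\phi_1,\qquad\xi(\tau t)\to-\frac{1-2\zeta_0}{2\gamma}.
\]
Thus $V_1<0$ on $[0,\tau]$ for small $\tau$. Moreover,
\[
\beta_2V_1'=(\beta_2-\gamma)\zeta+\phi,\qquad\beta_1V_2'=(\gamma-\beta_1)\zeta-\phi.
\]
Both derivatives are negative at $0$ and positive on $[\tau,T]$. At a zero $t\in(0,\tau)$ of either, $\phi(t)=O(1)$, so $t/\tau$ is close to $0$ or $1$. The sign of $\zeta$ shows that it is close to $0$ for $V_1'$ and close to $1$ for $V_2'$. At these zeros $\phi$ is bounded away from zero and $|\phi'|\ge\phi/\tau$. Hence $\beta_2V_1''=\phi'+O(1)>0$, respectively $\beta_1V_2''=-\phi'+O(1)>0$.

Fix such a small $\tau$. Each $V_i'$ then has exactly one zero $t_i$ in $[0,T]$, this zero is simple, and $0<t_1<t_2<\tau$. In particular, the $z_i$ are embeddings. On $[t_1,t_2]$ we have $V_1'\ge0\ge V_2'$, and on the rest of $[0,T]$ we have $V_1'V_2'>0$.

Put $d_1=1$ and choose $d_2>0$ so small that $d_2V_2-V_1>0$ on $[t_1,t_2]$. At every date, the linear equation $A_1V_1'-A_2V_2'=d_2V_2-d_1V_1$ has a solution with $A_1,A_2>0$, and its coefficients do not both vanish. A partition of unity gives smooth, positive, $2T$-periodic solutions $A_1,A_2$. We define
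\[
x=d_1V_1+A_1V_1'=d_2V_2+A_2V_2'.
\]

\emph{Step 2: an approximate solution of \eqref{c2}.} Drop the index $i$. We claim that there is a smooth function $P(u,v)$, equal to $v$ outside a compact set, such that
\[
P(u,0)=0,\qquad\partial_vP>0,\qquad P(V,V')=AV'.
\]
By a partition of unity in $u$, it suffices to construct $P$ for $u$ near each $u_0$. Outside the range of $V$, take $P=v$. If $u_0$ is interior to the range, the curve $z$ has two branches $v_-(u)<0<v_+(u)$, on which the prescribed values are negative and positive, respectively. Choose a function of $v$ with positive derivative that has the required values for $u=u_0$, and correct it by small bumps near $v_\pm(u_0)$. If $u_0$ is an endpoint, the curve is locally a graph over $v$. Then $A$ is a positive smooth function of $v$, and we extend $vA(v)$ from a neighborhood of $v=0$. This proves the claim.

Let $h(u,v)=\int_0^vP(u,v')\,dv'$ and $(p_0,q_0)=\nabla h(z)$. The second derivatives of $h$ are bounded, $\partial_{vv}h$ is bounded away from zero, and $d\,V+q_0=x$. Nothing so far depends on $r$.

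\emph{Step 3: correction for large $r$.} We look for $\Phi=d\,u^2/2+(h+\chi)/r$. With $(p,q)=\nabla(h+\chi)(z)$, Equation \eqref{c2} reads
\[
p=q'-r(q-q_0)-\frac{r}{\beta_i+r}\,x'.
\]
Put $q=q_0+(q_0'-p_0-x'+\nu V')/r$ and define $p$ by this equation. Then $p=p_0-\nu(V'-V''/r)+O(1/r)$ and
\[
\oint(pV'+qV'')=-\nu\oint(V')^2+O(1/r),
\]
with error terms independent of $\nu$. So this integral vanishes for some $\nu=O(1/r)$, and then $(p,q)\to(p_0,q_0)$ in $C^\infty$ as $r\to\infty$. Apply Lemma \ref{jet} to $(p-p_0,q-q_0)$ and the periodic function $\int_0^t((p-p_0)V'+(q-q_0)V'')$. We obtain functions $\chi$, with a fixed compact support and tending to zero in $C^2$, for which \eqref{c2} holds.

Now $\partial_{uu}\Phi=d+O(1/r)$ and $\partial_{uv}\Phi=O(1/r)$, while $r\partial_{vv}\Phi$ is bounded away from zero. So the Hessian is uniformly positive definite for each large $r$. Finally, $\partial_u\Phi(u,0)+r\partial_v\Phi(u,0)$ has derivative $d+o(1)>0$, and $\partial_v\Phi(u,0)=0$ for large $|u|$. Lemma \ref{real} completes the proof.
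\end{proof}

\begin{remark}
In an exchange economy, these cycles need both ingredients, however heavy the discounting. Consider an efficient allocation that is periodic together with its past, and write $\langle\cdot\rangle$ for time averages.

(i) Suppose that utility is recursive but $Y^i$ is the consumption rate itself. Then $\sum_i\bar y^i(U^i_t)\ge F(0)$, since otherwise a switch to constant rates at $t$ would benefit everybody. Hence $\sum_i\langle G^i\rangle=\sum_i\langle Y^i-\bar y^i(U^i)\rangle\le0$, and the allocation is constant.

(ii) Suppose that the kernels are exponential and utility is time-additive. Every agent consumes at arbitrarily late dates, so Theorem \ref{KT} (i) forces a common discount rate $\delta$. Put $p=e^{\delta t}m$ and $w=e^{\delta t}n$. Then $w$ is a strictly decreasing function of $Y$, and $p_t=\beta_i\int_0^\infty e^{-(\beta_i+\delta)x}w_{t+x}\,dx$. Integration by parts and the rearrangement inequality give
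\[
\langle p\,dC\rangle-\langle p\rangle\langle Y\rangle=\Cov(Y,w)-\frac\delta{\beta_i}\Cov(Y,p)\le\frac{\beta_i}{\beta_i+\delta}\Cov(Y,w)\le0.
\]
By Theorem \ref{KT}, the left sides have a nonnegative sum over the agents. So every $Y^i$ is constant.
\end{remark}

\appendix
\section{Appendix}

The first lemma is a continuous version of a classical result of Kaluza \cite{Ka}; see also Hawkes \cite{Ha}. We include the proof in the form we need.

\begin{lemma}\label{kernel}
Under Assumption \ref{a1} (ii), each kernel admits a continuous $j\ge0$ satisfying \eqref{j}.
\end{lemma}

\begin{proof}
Let $j$ be the continuous solution of the Volterra equation $\theta(0)j+j*\theta'=a(\theta''+b_i\theta')$. Integration gives $j*\theta=a(\theta'+b_i\theta)$. Put $\ell=\theta'/\theta$, and subtract $\ell(t)$ times the second equation from the first:
\[
\theta(0)j(t)=a\theta(t)\ell'(t)+\int_0^tj(s)\theta(t-s)\big(\ell(t)-\ell(t-s)\big)ds.
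\]
Since $\ell$ is nondecreasing, Picard iteration shows that $j\ge0$. For $0\le\gamma<\beta_i$, integrating the second equation against $e^{\gamma t}$ gives
\[
\int e^{\gamma x}j(x)\,dx=ab_i-a\gamma-\Big(\int_0^\infty e^{\gamma t}\theta(t)\,dt\Big)^{-1}.
\]
The case $\gamma=0$ yields $ab_i=1+\int j$. Letting $\gamma\uparrow\beta$ yields the inequality in \eqref{j}.
\end{proof}

\begin{lemma}\label{post}
Let $\psi$ support an efficient allocation, and let $F$ have slope at least $\gamma>0$ on $[0,2k_1]$, where $0<2k_1\le\bar k$. If $K_v\ge k_1$ and $t\ge v$, there is an $s\in[v,t]$ with $K_{s-}\ge k_1$ and $\psi_t\le e^{-\gamma(t-s)}\psi_s$. If $K_t<k_1$ for all large $t$, then $\psi_t=O(e^{-\gamma t})$.
\end{lemma}

\begin{proof}
We first show that $\psi_t\le e^{-\gamma(t-s)}\psi_s$ whenever $s<t$, $s\in\supp dD$ and $K\le k_1$ on $[s,t]$. Let $E=\{s\}$ if $s$ is an atom of $dD$. Otherwise, let $E$ be a small neighborhood of $s$ on which $K\le3k_1/2$. Withhold a small fraction of the output on $E$, let the additional capital grow at rate $\gamma$, and pay it out at $t$. This is a production plan by the slope condition. Theorem \ref{KT} (iii) gives $\int_E(e^{\gamma(t-x)}\psi_t-\psi_x)\,dD_x\le0$, and we shrink $E$.

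For the first assertion, take $s=t$ if $K_t\ge k_1$. Otherwise take $s=\sup\{x\le t:K_x\ge k_1\}$. This point lies in $\supp dD$, because $K$ is continuous and nondecreasing near any point outside the support. For the second assertion, the same $s$ serves for all large $t$. If $K<k_1$ throughout, use any point of $\supp dD$, which is nonempty because $F(k_0)>0$.
\end{proof}

\begin{lemma}\label{jet}
Let $z^\varepsilon$ be smooth closed plane curves converging in $C^\infty$ to an embedding $z$. Let $\sigma^\varepsilon$ and $P^\varepsilon$ be smooth periodic functions with values in $\mathbb R$ and $\mathbb R^2$ that tend to zero in $C^\infty$ and satisfy $(\sigma^\varepsilon)'=P^\varepsilon\cdot(z^\varepsilon)'$. Then, for small $\varepsilon$, there are smooth functions $\chi^\varepsilon$, supported in any given neighborhood of $z$ and tending to zero in $C^2$, with $\chi^\varepsilon(z^\varepsilon)=\sigma^\varepsilon$ and $\nabla\chi^\varepsilon(z^\varepsilon)=P^\varepsilon$.
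\end{lemma}

\begin{proof}
Let $e^\varepsilon$ be the unit normal of $z^\varepsilon$. For small $\varepsilon$, the maps $(t,s)\mapsto z^\varepsilon(t)+se^\varepsilon(t)$ are coordinates on tubular neighborhoods of a fixed width, and they converge smoothly. In these coordinates, set $\chi^\varepsilon=\phi(s)\big(\sigma^\varepsilon(t)+sP^\varepsilon(t)\cdot e^\varepsilon(t)\big)$, where $\phi$ is a fixed cutoff with small support that equals one near zero.
\end{proof}

\end{document}
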